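# Smart Meter Privacy with an Infinite Battery: A Short Proof via Wald's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The readings of a *smart meter* (SM) reveal a household's activity to the utility provider (UP). A user with an energy harvesting device (EHD) can conceal part of the demand by serving it from harvested energy. Giaconi, Gündüz and Poor found that, when demand and harvest are independent i.i.d. sequences and the battery is infinite, the minimum information leakage rate is the same as under an average power constraint. This paper gives a short proof that needs no storage phase, no law of large numbers and no continuity of the privacy-power function. For a finite mean harvest and an initially empty battery, the proof covers every load whose zero-battery leakage is finite, and hence every finite alphabet. In the remaining case every policy has infinite leakage, and the formula can fail.

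## I. Introduction

A smart grid depends on frequent measurements of electricity use, and the same measurements show what a user does at home. One defence is to alter the energy actually drawn from the grid. This has been studied with a rechargeable battery [3], [4], with a battery and an EHD [5], and with an alternative source of limited average power [6], [7]. In the last setting, the least leakage for an i.i.d. load is a single-letter quantity called the *privacy-power function*.

An EHD is more restrictive than such a source, because energy cannot be spent before it arrives. The main theorem of Giaconi, Gündüz and Poor [1, Theorem 2] says that this restriction costs no privacy when the battery is infinite. They propose two schemes, modelled on those of Ozel and Ulukus [8], and analyse them for finite alphabets in the journal version [2]. The *store-and-hide* scheme charges the battery first; its analysis uses laws of large numbers and tail estimates. The *best-effort* scheme follows a memoryless rule except during *shortages*, the slots in which that rule is unaffordable.

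The best-effort argument [2, Lemmas 3 and 4] is the simplest earlier one that we know. It requires three steps.

1. Assume that the rule spends strictly less than the mean harvest, and deduce from the strong law of large numbers that there are finitely many shortages.
2. Bound the leakage from above. The inequalities given in [2, Lemma 4] bound it from below, so this estimate has to be added.
3. Remove the strict margin, using continuity of the privacy-power function. This step is implicit in [1], [2]. It is needed because an optimal rule may spend the whole budget and have infinitely many shortages (Section V).

We keep the best-effort scheme and replace steps 1 and 3 by one observation: *a random walk with nonnegative drift takes infinite expected time to become negative, so shortages occupy a vanishing fraction of the slots.* This needs no margin, and we prove it from scratch in a few lines. For a finite alphabet, step 2 is then a single entropy estimate.

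A version of that estimate with densities covers every load for which the zero-battery leakage $\mathcal I_0$ is finite. The statement in [1] has no such hypothesis, but it can be false without one (Remark 1). For a finite mean harvest, Theorem 1 establishes the formula in every case in which it is true.

The tools are classical. The infinite mean is a standard consequence of Wald's identity [9], and the counting argument is a renewal argument [10]. The vanishing of the shortage fraction at equal mean spending and harvest is also known in communication models. Huang [11] obtains it for a fixed transmit power as a limit of the unequal cases, and Zlatanov *et al.* [12, Lemma 1] give it for variable powers. Our contribution is the resulting short proof of the privacy theorem, together with its exact range of validity.

Section II fixes the model, and Section III contains the whole proof. Section IV recovers the zero-battery results, Section V treats a binary example, and Section VI concludes.

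## II. System Model

We use the model of [1]. In slot $t$ the user demands $X_t\in\mathcal X$, the EHD supplies $E_t\ge 0$, and an energy management unit (EMU) draws $Y_t\in\mathcal Y$ from the grid. The alphabets are Borel sets with $\mathcal X\subseteq\mathcal Y\subseteq[0,\infty)$. The sequences $\{X_t\}$ and $\{E_t\}$ are i.i.d. and independent of each other, with laws $p_X$ and $p_E$. The mean harvest $\bar P_E=\mathbb E[E]$ is finite.

The battery starts at $S_1=0$, and in every slot
$$
0\le X_t-Y_t\le S_t+E_t,\qquad S_{t+1}=\min\{S_t+E_t-(X_t-Y_t),\,B_{\max}\}. \tag{1}
$$
Logarithms are in base 2, and $h$ is the binary entropy function.

### A. Definitions

**Definition 1.** A length-$n$ *energy management policy* chooses each $Y_t$, $t\le n$, from $X^t$, $E^t$ and private randomness, subject to (1). Its *information leakage rate* is $I_n=\frac1n I(X^n;Y^n)$.

Thus the EMU sees the current harvest, as in the best-effort scheme of [1] and the definition in [2].

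**Definition 2.** The *minimum information leakage rate* is the infimum of $\limsup_n I_n$ over sequences of policies. For $B_{\max}=\infty$ it is denoted by $\mathcal I_\infty$.

Requiring a limit, as [1] does, changes nothing. Our lower bounds hold for every $n$, so $I_n$ converges to the stated value along policies that are within $1/n$ of optimal.

**Definition 3.** The *privacy-power function* without a peak limit, and the *zero-battery leakage*, are
$$
\mathcal I(\bar P,\infty)=\inf_{p_{U|X}:\ U\le X,\ \mathbb E[X-U]\le \bar P} I(X;U), \tag{2}
$$
$$
\mathcal I_0=\inf_{p_{V|X,E}:\ 0\le X-V\le E} I(X;V), \tag{3}
$$
where $U$ and $V$ take values in $\mathcal Y$.

Every $V$ allowed in (3) is allowed in (2) with $\bar P=\bar P_E$, so $\mathcal I(\bar P_E,\infty)\le\mathcal I_0$. For discrete $X$, the choice $V=X$ gives $\mathcal I_0\le H(X)$.

## III. EHD with an Infinite Battery

When $B_{\max}=\infty$, the energy limit in (1) becomes
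$$
\sum_{t=1}^k (X_t-Y_t)\le\sum_{t=1}^k E_t\qquad\text{for every }k. \tag{4}
$$

**Theorem 1.** *Consider the model of Section II with $B_{\max}=\infty$. If $\mathcal I_0<\infty$, in particular if $\mathcal X$ is finite, then*
$$
\mathcal I_\infty=\mathcal I(\bar P_E,\infty). \tag{5}
$$
*If $\mathcal I_0=\infty$, then $I_n=\infty$ for every $n$ and every policy.*

The converse is the usual rate-distortion argument, as in [7]. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Since the $X_t$ are i.i.d.,
$$
I_n=\frac1n\sum_{t=1}^n I(X_t;Y^n,X^{t-1})\ge\frac1n\sum_{t=1}^n I(X_t;Y_t)=I(X_T;Y_T,T)\ge I(X_T;Y_T). \tag{6}
$$
By (4), $\mathbb E[X_T-Y_T]\le\bar P_E$, and so $I_n\ge\mathcal I(\bar P_E,\infty)$. Also, $S_1=0$ gives $nI_n\ge I(X_1;Y_1)\ge\mathcal I_0$, which proves the last assertion of the theorem.

For achievability, assume $\mathcal I_0<\infty$. Fix any $U$ allowed in (2) with $\bar P=\bar P_E$ and any $V$ allowed in (3), with $I(X;U)$ and $I(X;V)$ finite. It suffices to give a policy with
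$$
\limsup_{n\to\infty} I_n\le I(X;U), \tag{7}
$$
since taking the infimum over $U$ then yields (5).

### A. Best-Effort Scheme

In each slot, draw $U_t$ from $p_{U|X}(\cdot|X_t)$ and $V_t$ from $p_{V|X,E}(\cdot|X_t,E_t)$ with fresh randomness. The tuples $(X_t,E_t,U_t,V_t)$, $t\ge1$, are i.i.d. So are the surpluses
$$
Z_t=E_t-(X_t-U_t),
$$
which are integrable and satisfy $\mathbb E[Z_t]\ge0$.

Call slot $t$ a *shortage* if $S_t+Z_t<0$, and let $A_t$ be the indicator of this event. The policy is
$$
Y_t=\begin{cases}U_t,&A_t=0,\\ V_t,&A_t=1.\end{cases}
$$
It satisfies (1), because $V_t$ uses at most the current harvest. With $V=X$ it is the best-effort scheme of [1].

**Lemma 1.** *The expected fraction of shortages, $\alpha_n=\frac1n\sum_{t=1}^n\mathbb E[A_t]$, tends to zero.*

*Proof.* For $t\ge0$, let $\tau_t$ be the least $k\ge1$ with $Z_{t+1}+\dots+Z_{t+k}<0$, or $\infty$ if there is none. Write $\tau=\tau_0$.

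First, $\mathbb E[\tau]=\infty$. Otherwise, since the event $\{\tau\ge k\}$ is independent of $Z_k$, we would have
$$
0>\mathbb E\Big[\sum_{k=1}^{\tau}Z_k\Big]=\sum_{k\ge1}\mathbb E[Z_k]\Pr(\tau\ge k)\ge0 .
$$
The equality is Wald's identity. The exchange of sum and expectation is valid because $\sum_k\mathbb E|Z_k|\Pr(\tau\ge k)=\mathbb E|Z_1|\,\mathbb E[\tau]<\infty$.

Next, no slot $t+k$ with $1\le k<\tau_t$ is a shortage. Indeed, by induction on $k$,
$$
S_{t+k}+Z_{t+k}=S_{t+1}+Z_{t+1}+\dots+Z_{t+k}\ge0 .
$$
Hence the intervals $[t,\,t+\min\{\tau_t,n\})$ that start at shortages $t\le n$ are disjoint. They lie in $[1,2n)$, so
$$
\sum_{t=1}^n A_t\min\{\tau_t,n\}\le 2n .
$$
Now $A_t$ depends only on the slots up to $t$, whereas $\tau_t$ depends only on later slots and has the law of $\tau$. Taking expectations gives
$$
\alpha_n\le \frac{2}{\mathbb E[\min\{\tau,n\}]}\longrightarrow 0. \qquad\blacksquare
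$$

### B. Leakage for a Finite Input Alphabet

Take $V=X$. Let $C_t$ equal $X_t$ at a shortage and a blank symbol otherwise. Then $Y^n$ is a function of $(U^n,C^n)$, and $H(C_t)\le h(\mathbb E[A_t])+\mathbb E[A_t]\log|\mathcal X|$. By concavity of $h$,
$$
I_n\le\frac1n I(X^n;U^n)+\frac1n\sum_{t=1}^nH(C_t)\le I(X;U)+h(\alpha_n)+\alpha_n\log|\mathcal X|. \tag{8}
$$
Lemma 1 now gives (7). This completes the proof of Theorem 1 for finite alphabets, the setting of the proofs in [2].

### C. Leakage for an Arbitrary Input Load

Only (8) has to be replaced. We use two basic properties of mutual information [13].

- If $I(X;W)<\infty$, then $p_{XW}$ has a density $g$ with respect to $p_X\times p_W$, and $\log g(X,W)$ is integrable with mean $I(X;W)$.
- For every probability law $Q$, $I(X;W)\le D(p_{XW}\,\|\,p_X\times Q)$.

Let $g_0$ and $g_1$ be these densities for $(X,U)$ and $(X,V)$. The variables
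$$
\Delta_t=\log g_1(X_t,V_t)-\log g_0(X_t,U_t)
$$
are i.i.d. and integrable. The next lemma pays for the adaptive choice between $U_t$ and $V_t$ with the entropy of that choice. It is a union bound, similar to the description-length bounds of adaptive data analysis [14].

**Lemma 2.** *The best-effort scheme satisfies*
$$
I_n\le I(X;U)+h(\alpha_n)+\frac1n\sum_{t=1}^n\mathbb E[A_t\Delta_t].
$$

*Proof.* For a fixed $a\in\{0,1\}^n$, let $Y^n(a)$ use $U_t$ where $a_t=0$ and $V_t$ where $a_t=1$, and let $Q_a$ be its law. By independence across slots, $(X^n,Y^n(a))$ has density $G_a=\prod_t g_{a_t}(x_t,y_t)$ with respect to $p_X^n\times Q_a$. Since $Y^n=Y^n(A^n)$, every Borel set $F$ satisfies
$$
\Pr\big((X^n,Y^n)\in F,\ A^n=a\big)\le\Pr\big((X^n,Y^n(a))\in F\big)=\int_F G_a\,d(p_X^n\times Q_a).
$$
Put $\pi(a)=\Pr(A^n=a)$, discard patterns with $\pi(a)=0$, and let $Q(dy^n,a)=\pi(a)Q_a(dy^n)$. The last display says that $(X^n,Y^n,A^n)$ has density at most $G_a/\pi(a)$ with respect to $p_X^n\times Q$. Therefore
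$$
I(X^n;Y^n)\le I(X^n;Y^n,A^n)\le\mathbb E\Big[\log\frac{G_{A^n}(X^n,Y^n)}{\pi(A^n)}\Big]=nI(X;U)+\sum_{t=1}^n\mathbb E[A_t\Delta_t]+H(A^n).
$$
Finally, $H(A^n)\le nh(\alpha_n)$ by concavity of $h$. $\blacksquare$

For every $c>0$ we have $A_t\Delta_t\le cA_t+(\Delta_t-c)^+$. Lemmas 1 and 2 thus give
$$
\limsup_{n\to\infty}I_n\le I(X;U)+\mathbb E[(\Delta_1-c)^+].
$$
Letting $c\to\infty$ proves (7), and with it Theorem 1. $\blacksquare$

**Remark 1.** By Theorem 1, formula (5) fails exactly when $\mathcal I(\bar P_E,\infty)<\infty=\mathcal I_0$. This can happen. Let $X$ be uniform on $[0,1]$ and $E$ uniform on $\{0,1\}$. The choice $U=0$ shows that $\mathcal I(\bar P_E,\infty)=0$. However, every $V$ in (3) equals $X$ with probability at least $1/2$, while the diagonal is null under $p_X\times p_V$. Hence $\mathcal I_0=\mathcal I_\infty=\infty$.

The formula does hold for many continuous loads. For example, if $\mathcal Y=[0,\infty)$, $\mathbb E[X]<\infty$ and $E\ge\delta>0$, then $V=\delta\lfloor X/\delta\rfloor$ is allowed in (3) and has finite entropy.

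**Remark 2.** The version in [2, Theorem 2] also imposes a peak limit $X_t-Y_t\le\hat P$. Once that limit is added to (2) and (3), the proof applies unchanged, because $Y_t$ is always one of $U_t$ and $V_t$.

## IV. EHD without a Battery

For completeness we recover [1, Theorems 3 and 4] from (6). The arguments are essentially those of [1], and Section III does not depend on them. Let $\mathcal I(e)$ be the value of (3) for the constant harvest $E=e$.

**Theorem 2.** *In the model of Section II with $B_{\max}=0$, the minimum information leakage rate is $\mathcal I_0$. If the UP also observes the harvest, so that leakage is measured by $\frac1nI(X^n;Y^n|E^n)$, the minimum is $\inf I(X;V|E)=\mathbb E[\mathcal I(E)]$, with the infimum over the laws in (3).*

*Proof. Achievability.* The policy $Y_t=V_t$ attains $I(X;V)$ and $I(X;V|E)$, respectively.

*Converse.* Under any policy, $(X_T,E_T,Y_T)$ is allowed in (3), so (6) gives $I_n\ge\mathcal I_0$. Since load and harvest are independent, (6) with $(Y_t,E_t)$ in place of $Y_t$ gives $\frac1nI(X^n;Y^n|E^n)\ge I(X_T;Y_T|E_T)$.

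It remains to evaluate the infimum. Conditioning on $E=e$ gives $I(X;V|E)\ge\mathbb E[\mathcal I(E)]$. For the reverse inequality, fix $\epsilon>0$ and list the nonnegative rationals together with the countably many discontinuities of the nonincreasing function $\mathcal I(\cdot)$. When $E=e$, take the first listed $e'\le e$ with $\mathcal I(e')\le\mathcal I(e)+\epsilon$, and use an $\epsilon$-optimal law for $e'$. This measurable choice has $I(X;V|E)\le\mathbb E[\mathcal I(E)]+2\epsilon$. $\blacksquare$

## V. Binary Input Load

The example of [1] shows why it helps to work without a margin. Let all alphabets be $\{0,1\}$, with $\Pr(X=1)=q_x$, $\Pr(E=1)=p_e$ and $0<p_e<q_x<1$.

A law in (2) hides a unit demand with some probability $\theta\le p_e/q_x$. Increasing $\theta$ degrades the channel from $X$ to $U$, so $\theta=p_e/q_x$ is optimal. Theorem 1 gives
$$
\mathcal I_\infty=h(q_x-p_e)-q_x\,h(p_e/q_x),
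$$
in agreement with [1].

For this law, $Z_t$ is the difference of two independent Bernoulli$(p_e)$ variables. With $V=X$, the battery obeys
$$
S_{t+1}=(S_t+Z_t)^+=S_t+Z_t+A_t .
$$
The symmetric walk $Z_1+\dots+Z_n$ is almost surely unbounded below, while $S_{n+1}\ge0$. There are therefore infinitely many shortages, and step 1 of the earlier argument fails for the optimal law.

Lemma 1 still applies, and here the rate can be made explicit. The recursion gives $\mathbb E[S_{t+1}^2]\le\mathbb E[S_t^2]+\tfrac12$, so $n\alpha_n=\mathbb E[S_{n+1}]\le\sqrt{n/2}$. A shortage forces $X_t=1$, so the last term of (8) can be dropped. The best-effort scheme thus satisfies
$$
\mathcal I_\infty\le I_n\le\mathcal I_\infty+h\big(1/\sqrt{2n}\big),\qquad n\ge2 .
$$

## VI. Conclusions

The infinite-battery theorem of [1] follows from two estimates. Wald's identity shows that shortages are rare even when the whole mean harvest is spent, and an entropy bound shows that rare shortages leak little. For independent i.i.d. load and harvest, a finite mean harvest and an initially empty battery, this proves the single-letter formula whenever any policy has finite leakage.
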